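# Minimax Regret for Episodic Linear Quadratic Regulators with Low-rank Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Yang (2020) showed that an unknown Linear Quadratic Regulator (LQR) with rank-$m$ transitions can be controlled with regret $\widetilde O((H^{5/2}+m^{3/2}H)\sqrt K)$ over $K$ episodes of length $H$. We determine the optimal rate. With $d_u\le m$ inputs and noise variance at most $\sigma^2$ in each direction, the minimax regret over stable rank-$m$ systems is
$$\widetilde\Theta\Big(\sigma d_u\sqrt{K(1+\sigma^2mH)}+d_u(1+\sigma^2H)\Big)$$
for every $K\ge d_u$. Without open-loop stability, only the additive term of our upper bound changes. In the model of Wang and Yang, $\sigma^2\le 1/d$, where $d$ is the ambient dimension. The leading term is then $O(\sqrt{mHK})$ and decreases with $d$. Our algorithm solves only convex programs and linear systems. It needs no knowledge of the rank, no controllability and no eigenvalue condition on the initial states, and it also covers approximately low-rank systems.

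## 1 Introduction

The LQR is the basic model for learning to control with continuous states. A state $x\in\mathbb R^d$ moves by $x\leftarrow Ax+Bu+w$ under a control $u\in\mathbb R^{d_u}$ and a noise $w$, and each step has a known quadratic cost. When $M=[A\ B]$ is unknown, an agent is judged by its *regret*, its excess cost over the optimal policy.

States such as images have a large dimension $d$, while their dynamics often have a small rank $m$. Wang and Yang (2020) studied this situation with initial states and noises in the unit ball and $m=\Theta(d_u)$. They combined principal component analysis with optimistic planning and obtained regret
$$\widetilde O\big((H^{5/2}+m^{3/2}H)\sqrt K\big)$$
once $K$ exceeds a threshold of order at least $(mH)^8$. Their method needs the rank, controllability on the hidden subspace, and initial states that cover this subspace. It solves a nonconvex problem in every episode, and it comes without a lower bound. This leaves a natural question.

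> *How much regret does a low-rank LQR actually force on a learner?*

Theorems 1 and 2 answer it up to logarithmic factors. Isotropic noise in the unit ball has variance $\sigma^2\le1/d$ in each direction. For $\sigma^2=1/d$ and $d_u=\Theta(m)$, the optimal leading term is
$$\frac{m}{\sqrt d}\sqrt K+\frac{m^{3/2}}{d}\sqrt{HK}\ \le\ 2\sqrt{\frac md}\cdot\sqrt{mHK}.$$
The exponent of $H$ drops from $5/2$ to $1/2$ and that of $m$ from $3/2$ to $1/2$. There is a further gain of $\sqrt{m/d}$. For stable systems the additive terms are optimal as well.

We never estimate the hidden subspace. A trajectory is optimal exactly when it is orthogonal, in the inner product given by the cost, to every perturbation that the inputs can cause. We predict the trajectory with a fitted model, and we generate the perturbations from a separately measured impulse response. The model then has to predict only $d_u$ linear functionals per step, on states that are actually visited. This costs polylogarithmic regret in $K$. The error of the measured response is a random matrix that is paired only with predicted future states. These carry little energy when $A$ has low rank, and the rank enters nowhere else.

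**Related works.** Abbasi-Yadkori and Szepesvári (2011) obtained $\sqrt T$ regret for $T$ steps of non-episodic LQR by optimism, and Mania et al. (2019) obtained it by certainty equivalence. Given a stabilizing controller and standard Gaussian noise, Simchowitz and Foster (2020) proved the upper bound $\widetilde O(d_u\sqrt{dT}+d^2)$, whose leading term is optimal for nondegenerate systems. Their lower bound takes the form $d_u\sqrt{mT}$ when the optimal closed loop has $m$ large singular values, but their upper bound does not improve with the rank. Rescaled to unit noise variance, our bound for stable systems started at zero reads $\widetilde O(d_u\sqrt{mT}+d_u(d+H))$, with $T=HK$.

Perdomo et al. (2021) replaced the dimension by the spectral decay of the noise covariance. For isotropic noise of unit variance their bound is $\widetilde O(\sqrt{(d+d_u)^3T})$. Zhang et al. (2024) showed that identifying low-dimensional latent dynamics takes a number of samples linear in the observation dimension. Boveiri and Mohajerin Esfahani (2026) exploit low rank in mirror-descent update laws for adaptive control.

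For episodic problems, Kakade et al. (2020) give $\sqrt K$ regret with polynomial dependence on the state dimension and the horizon. Logarithmic regret is possible under identifiability conditions (Basei et al., 2022; Xu et al., 2025), and Liu (2026) characterizes locally when this happens in structured non-episodic LQR. To our knowledge, no earlier result gives the optimal dependence on the rank in an upper bound.

We use several known ideas. Doubling epochs with random probing come from Simchowitz and Foster (2020). Perdomo et al. (2021) worked with prediction errors and observed that two closed loops differ only in directions that the inputs can excite. Correcting a model's optimality conditions with measured sensitivities goes back to Roberts (1979) and to modifier adaptation (Marchetti et al., 2009). Projecting out initial states is standard in subspace identification (Van Overschee and De Moor, 1996). Our lower bound uses a small input matrix, as Cassel et al. (2020) do, and a Fisher information argument in the spirit of Ziemann and Sandberg (2022).

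## 2 Preliminaries and Notations

Let $d_u\le d$ and $H\ge2$. In episode $k$ the state evolves by
$$x_{k,h+1}=M_*z_{k,h}+w_{k,h},\qquad z_{k,h}=\begin{bmatrix}x_{k,h}\\u_{k,h}\end{bmatrix},\qquad M_*=[A_*\ B_*],\qquad 1\le h<H.$$
Step $h<H$ costs $x^\top Q_hx+u^\top R_hu$, and step $H$ costs $x^\top Q_Hx$. In the upper bound we append a dummy control $u_H$ with $R_H=I$. Its optimal value is zero, so this can only increase the regret.

With $\Psi_{H+1}=0$, the optimal policy is $u=\mathcal K_hx$, where
$$\mathcal K_h=-(R_h+B_*^\top\Psi_{h+1}B_*)^{-1}B_*^\top\Psi_{h+1}A_*,\qquad F_h=A_*+B_*\mathcal K_h,$$
$$\Psi_h=Q_h+\mathcal K_h^\top R_h\mathcal K_h+F_h^\top\Psi_{h+1}F_h.$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and we treat a sequence of vectors as one long vector. Superscripts $x$ and $u$ select the state and control blocks. Put
$$E=\begin{bmatrix}0\\I_{d_u}\end{bmatrix},\qquad I_G=\begin{bmatrix}I_d\\G\end{bmatrix},\qquad D_h=\operatorname{diag}(Q_h,R_h).$$
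On a time interval $[h,H]$, let $D=\operatorname{diag}(D_h,\dots,D_H)$.

**Trajectories and Responses.** A *trajectory of $M$* on $[h,H]$ is a sequence $\mathbf z=(z_h,\dots,z_H)$ with $z_{j+1}^x=Mz_j$. Those with $z_h^x=0$ form a subspace $\mathcal S_h(M)$ of dimension $(H-h+1)d_u$. For a matrix $\Delta$ of the same size as $M$, we write $\Delta\mathbf z=(\Delta z_j)_{h\le j<H}$.

**Definition 1.** A *response* is a sequence $\Phi=(\Phi_0,\dots,\Phi_{H-1})$ of $(d+d_u)\times d_u$ matrices with $\Phi_0=E$. It is *exact for $M$* if $\Phi^x_{i+1}=M\Phi_i$ for all $i\le H-2$.

On $[h,H]$ define the convolution $(T_\Phi v)_j=\sum_{i=0}^{j-h}\Phi_iv_{j-i}$. It satisfies $\|T_\Phi\|\le\|\Phi\|_1:=\sum_i\|\Phi_i\|$. If $\Phi$ is exact for $M$, then $T_\Phi$ is a bijection onto $\mathcal S_h(M)$.

A gain $G$ gives an exact response $\Phi[M,G]$, with blocks $I_G(A+BG)^{i-1}B$ for $i\ge1$. For this response the inverse of $T_\Phi$ is $v_j=z_j^u-Gz_j^x$.

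Let $\mathbf o^h(x)$ be the noiseless optimal trajectory of $M_*$ from state $x$ at time $h$. It minimizes $\mathbf z^\top D\mathbf z$ over a translate of $\mathcal S_h(M_*)$. Hence
$$T_\Phi^\top D\,\mathbf o^h(x)=0\quad\text{for every response $\Phi$ that is exact for $M_*$.}\tag{1}$$

**Performance Measure.** At the start of episode $k$, the agent chooses a policy $\pi_k:[H]\times\mathbb R^d\to\mathbb R^{d_u}$ using its past data, $x_{k,1}$ and private randomness. Let $J^\pi(x)$ be the expected cost of $\pi$ from $x$, and let $J^*(x)$ be the optimal cost. As in Wang and Yang (2020),
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(J^{\pi_k}(x_{k,1})-J^*(x_{k,1})\big).$$
Completing the square in the Bellman equation gives the standard identity
$$J^\pi(x)-J^*(x)=\mathbb E_\pi\sum_h a_h^\top(R_h+B_*^\top\Psi_{h+1}B_*)a_h,\qquad a_h=u_h-\mathcal K_hx_h.\tag{2}$$

## 3 Learning with Low-rank Structure

**Assumption 1 (Stability).** The agent knows numbers $C\ge1$, $r\in(0,1)$ and $\Gamma$ such that:

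1. $C^{-1}I\preceq Q_h,R_h\preceq CI$ and $\|M_*\|\le C$.
2. Some unknown gain $G_*$ has $\|G_*\|\le C$ and $\|A_*+B_*G_*\|\le r$.
3. $\sum_{i=0}^{H-1}\max\{\|A_*^i\|,\|A_*^i\|^2\}\le\Gamma$.

Item 3 restricts nothing, since $\Gamma=HC^{2H}$ always works. One can take $\Gamma=H$ if $\|A_*\|\le1$, and $\Gamma=1/(1-r)$ if $\|A_*\|\le r$.

**Assumption 2 (Noise).** All initial states and noises are mutually independent and have norm at most $1$. The initial states are identically distributed. The noises have mean zero and a common covariance $\Sigma_w\preceq\sigma^2I$, for a known $\sigma^2\le1/d$.

We treat the conditioning of the cost matrices as a constant. The assumptions of Wang and Yang then imply ours. Take $G_*=\mathcal K_1$, and note that their isotropic noise satisfies $\sigma^2d=\mathbb E\|w\|^2\le1$.

We make no rank assumption. The complexity of an instance is measured by
$$\mu_*=\mathbb E\|A_*x_{1,1}\|^2+\sigma^2H\|A_*\|_F^2,$$
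which the agent does not know. If $A_*$ has rank at most $m$, then $\mu_*\le C^2(1+\sigma^2mH)$.

From now on, $a\lesssim b$ and $a=O(b)$ mean $a\le cb$, with $c$ depending only on $C$ and $r$.

### 3.1 Online Control Design

Fix $\delta\in(0,1)$ and let $L=\lceil c_1\log(2dHK/\delta)\rceil$, where $c_1$ is a sufficiently large constant depending on $C$ and $r$. Set
$$\ell=\min\{H,L\},\qquad q=\lfloor H/\ell\rfloor,\qquad \mathcal T=\{1+j\ell:0\le j<q\},$$
$$\epsilon=L^{-3},\qquad\lambda=L^3(1+\sigma^2H).$$

The algorithm runs in batches. Before each of the $N$ episodes of a batch, it draws independent uniform *probes* $\eta_{k,t}\in\{\pm\tau\}^{d_u}$ for $t\in\mathcal T$. We call $n=Nq\tau^2$ the *probing energy*. Let $Z_h$, $X_1$ and $\eta_t$ be the matrices whose $N$ columns are $z_{k,h}$, $x_{k,1}$ and $\eta_{k,t}$. With $Z=[Z_1\cdots Z_{H-1}]$, the next states are $X^{\rm next}=M_*Z+W$, where $W$ collects the noises.

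**Measured response.** Let $S$ be the orthogonal projection of $\mathbb R^N$ onto the eigenspaces of $X_1^\top X_1$ with eigenvalue at most $2$. Since $\operatorname{tr}X_1^\top X_1\le N$,
$$\operatorname{rank}S\ge N/2,\qquad\|X_1S\|\le\sqrt2.\tag{3}$$
Set $\widehat\Phi_0=E$, set $\widehat\Phi_i=0$ for $i\ge\ell$, and let
$$\widehat\Phi_i=\Big(\sum_{t\in\mathcal T}Z_{t+i}S\eta_t^\top\Big)U^{-1}\quad(1\le i<\ell),\qquad U=\sum_{t\in\mathcal T}\eta_tS\eta_t^\top.\tag{4}$$

**Fitted model.** Let $\widetilde\Phi$ be the response measured in the warm-up batch. Let $\mathcal C$ be the set of $M=[A\ B]$ that have a *witness* $G$ with
$$\|M\|\le C,\quad\|G\|\le C,\quad\|A+\widetilde\Phi_1^xG\|\le r+C\epsilon,\quad\max_{i\le\ell-2}\|M\widetilde\Phi_i-\widetilde\Phi^x_{i+1}\|\le2C\epsilon.\tag{5}$$
These constraints are jointly convex in $(M,G)$. Each later batch ends with the semidefinite program
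$$\widehat M\in\arg\min_{M\in\mathcal C}\big\|(X^{\rm next}-MZ)Z^\top V^{-1/2}\big\|,\qquad V=\lambda I+ZZ^\top.\tag{6}$$

**Control law.** Given a model $M$, a response $\Phi$, a time $h$ and a state $x$, find the trajectory $\hat{\mathbf z}$ of $M$ on $[h,H]$ with
$$\hat z_h^x=x,\qquad T_\Phi^\top D\hat{\mathbf z}=0.\tag{7}$$
Define the gain $\mathcal K_h[M,\Phi]$ by $\mathcal K_h[M,\Phi]x=\hat z_h^u$. The linear system (7) is a Petrov–Galerkin version of (1). It reduces to certainty equivalence when $\Phi$ is exact for $M$.

Given gains $\widehat{\mathcal K}_h$ and a reference response $Y$, the agent plays
$$u_{k,h}=\widehat{\mathcal K}_hx_{k,h}+f_{k,h},\qquad f_{k,h}=\sum_{t\in\mathcal T,\,t\le h}\big(Y_{h-t}^u-\widehat{\mathcal K}_hY_{h-t}^x\big)\eta_{k,t}.\tag{8}$$
The offset $f$ makes each probe produce nearly the same response $Y$, although the gains vary with $h$.

> **Algorithm 1: LQR with a measured response**
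>
> 1. Set $N_1=L^5\lceil1+d_u/q\rceil$ and $N_0=\lceil\Gamma^2\rceil L^3N_1$. Set $N_s=2^{s-1}N_1$ for $s\ge1$.
> 2. **Warm-up.** For $N_0$ episodes, play $u_{k,h}=\eta_{k,h}$ at $h\in\mathcal T$ and zero elsewhere, with $\tau^2=1/(q+d_u)$. Compute $\widetilde\Phi$ by (4).
> 3. Pick $M_0\in\mathcal C$ with witness $G_0$. Set $Y=\Phi[M_0,G_0]$, $\widehat{\mathcal K}=\mathcal K[M_0,Y]$ and $n_1=L^5$.
> 4. For epochs $s=1,2,\dots$, until $K$ episodes have been played in total:
>    - Play (8) for $N_s$ episodes with probing energy $n_s$.
>    - Compute $\widehat\Phi$ and $\widehat M$ from this batch by (4) and (6).
>    - Set $\widehat{\mathcal K}=\mathcal K[\widehat M,\widehat\Phi]$ and $n_{s+1}=L^5+\sigma\|\widehat MZ\|_F$.
>
> Controls are projected onto the ball of radius $L$. If a step is undefined, play zero from then on. With high probability neither safeguard is used.

### 3.2 Well-definedness of the Control

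Let $\Phi^{\rm ol}=\Phi[M_*,0]$ be the open-loop response. Call the warm-up *accurate* if $\|\widetilde\Phi_i-\Phi_i^{\rm ol}\|\le\epsilon$ for all $i<\ell$. Call a pair $(M,\Phi)$ *admissible* if $M\in\mathcal C$ and $\|\Phi-Y\|_1\le L^{-1/2}$. An admissible model need not be close to $M_*$ in operator norm.

**Proposition 1.** *Suppose the warm-up is accurate. Then $M_*\in\mathcal C$, and the gains $\widehat{\mathcal K}=\mathcal K[M,\Phi]$ of every admissible pair are well defined. With $\Delta=M-M_*$ and $e_h=\widehat{\mathcal K}_h-\mathcal K_h$, the following hold.*

*(i) There are matrices $\Lambda_h$ and $[\Lambda_{h,h}\cdots\Lambda_{h,H-1}]$, with $d_u$ rows and norm $O(1)$, such that for all $x$,*
$$e_hx=\Lambda_hT_\Phi^\top D\,\mathbf o^h(x)+\sum_{j=h}^{H-1}\Lambda_{h,j}\,\Delta\,o_j^h(x).\tag{9}$$

*(ii) We have $\|\widehat{\mathcal K}_h\|\lesssim1$. A product of $i$ consecutive matrices $A_*+B_*\widehat{\mathcal K}_h$ has norm $O(\theta^i)$, where $\theta<1$ depends only on $C$ and $r$.*

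*(iii) Let $\mathbf z$ be an episode under $u_h=\widehat{\mathcal K}_hx_h+f_h$, for any offsets $f_h$. Let $\mathbf z^*$ be the episode under the optimal policy with the same initial state and noises. Then $\mathbf z-\mathbf z^*\in\mathcal S_1(M_*)$, and*
$$\|\mathbf z-\mathbf z^*\|^2+\sum_h\|u_h-\mathcal K_hx_h\|^2\lesssim\sum_h\big(\|e_hx_h^*\|^2+\|f_h\|^2\big).$$

The proof is in Appendix B.

## 4 Regret Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for every $K\ge1$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\lesssim L^3\,\sigma d_u\sqrt{K\mu_*}+L^9\,d_u\Gamma^3(\Gamma+\sigma^2H).$$
*For $\delta=1/(HK)$ the same bound holds in expectation. In particular, if $\operatorname{rank}A_*\le m$ and $\Gamma=O(1)$, then*
$$\mathrm{Reg}(K)=\widetilde O\Big(\sigma d_u\sqrt{K(1+\sigma^2mH)}+d_u(1+\sigma^2H)\Big).$$

The proofs of Wang and Yang use $\|M_*\|\le1$ (see their Appendix A.1 and the proof of their Lemma 3). In that case we may take $\Gamma=H$, and Theorem 1 gives $\widetilde O(\sqrt{m/d}\,\sqrt{mHK}+mH^4)$ for $d_u=O(m)$. This is $\widetilde O(\sqrt{mHK})$ throughout the range of $K$ covered by their theorem.

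If $\|A_*\|>1$, then $\Gamma$ can be exponential in $H$, but it still affects only the additive term. Some exponential start-up cost is unavoidable for unstable systems when no stabilizing controller is given (Chen and Hazan, 2021).

For stable systems, every term is necessary.

**Theorem 2.** *Let $\max\{2,d_u\}\le m\le d$, $H\ge3$, $K\ge d_u$ and $0<\sigma^2\le1/d$. For every agent there is an instance with $\operatorname{rank}M_*\le m$, satisfying Assumptions 1 and 2 with $C=\Gamma=2$ and $r=1/2$, on which*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\Big(\sigma d_u\sqrt{K(1+\sigma^2mH)}+d_u(1+\sigma^2H)\Big).$$
*Here $c>0$ is an absolute constant.*

The proof is in Appendix G. The instances that force the first term are controllable on an $m$-dimensional subspace, have isotropic noise, and have initial states that cover the subspace. So the additional assumptions of Wang and Yang do not lower that term. The lower bound $\sigma^2d_uH$ uses the rule that a policy stays fixed during an episode.

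We prove Theorem 1 in two parts.

### 4.1 Part I: The Estimates Are Accurate with High Probability

Let $\mathbf z^*$ be a fresh episode under the optimal policy. Expectations involving a fresh episode hold the data fixed. Put $\mu=\mathbb E\|M_*\mathbf z^*\|^2$. Lemma 5 in Appendix A shows that $\mu\lesssim\mu_*$.

Call an epoch *regular* if the warm-up was accurate, its gains come from an admissible pair, and
$$L^5\le n\le2L^5+\sigma^2Nq.$$
Since $Nq\ge L^5(q+d_u)$, a regular epoch has $\tau^2\le\sigma^2+2/(q+d_u)$. Together with Proposition 1(ii) and $\|Y\|_1\lesssim1$ (Lemma 6), this gives, almost surely,
$$d_u\tau^2\le3,\qquad q\tau^2\le2+\sigma^2H,\qquad\sum_h\|f_{k,h}\|^2\lesssim\frac{d_un}N,\qquad\|z_{k,h}\|\lesssim1.\tag{10}$$
In particular, the projection of controls is inactive.

Below, "w.h.p." means with probability at least $1-(2dHK)^ce^{-L}$, for an absolute $c$, conditionally on all earlier batches. Lemmas 1 and 2 concern completed batches, so $N\le K$.

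**Lemma 1.** *The warm-up is accurate w.h.p. In a regular epoch, w.h.p., $\|\widehat\Phi-Y\|_1\lesssim1/L$ and*
$$\sum_h\mathbb E\big\|T_{\widehat\Phi}^\top D\,\mathbf o^h(x_h^*)\big\|^2\lesssim\frac{L^3d_u\sigma^2\mu}n+\frac{d_u}N.$$

The factor $\sigma^2\mu$ is where low rank helps. The proof is in Appendix C.

**Lemma 2.** *In a regular epoch, let $\Sigma=\mathbb E\sum_{h<H}z_hz_h^\top$ for a fresh episode under (8), and let $\bar V=\lambda I+N\Sigma$. Then, w.h.p.,*
$$\tfrac12\bar V\preceq V\preceq\tfrac32\bar V,\qquad\|(\widehat M-M_*)V^{1/2}\|^2\lesssim\lambda.$$

The proof is in Appendix D.

**Lemma 3.** *Let $\mathcal E_{K,\delta}$ be the event that every epoch started is regular and that the conclusions of Lemmas 1 and 2 hold in every completed batch. Then $\mathbb P(\mathcal E_{K,\delta})\ge1-\delta/2$.*

*Proof.* After an accurate warm-up, epoch 1 is regular. Suppose epoch $s$ is regular and the conclusion of Lemma 1 holds. Then the next pair is admissible. By (10) and $H\le2Lq$,
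$$\sigma\|\widehat MZ\|_F\le c\,\sigma\sqrt{2LN_sq}\le c^2L+\sigma^2N_sq\le L^5+\sigma^2N_sq.$$
So epoch $s+1$ is regular. A union bound finishes the proof. ∎

### 4.2 Part II: Bound the Regret under $\mathcal E_{K,\delta}$

For the gain errors $e_h$ of epoch $s$, define
$$\mathrm{Err}_s=\sum_h\mathbb E\|e_hx_h^*\|^2,\qquad\mathcal B_s=N_s\mathrm{Err}_s+d_un_s.$$
Also put $\mathcal B_0=0$ and $\beta=d_u(1+\sigma^2H)$.

**Proposition 2.** *The warm-up has regret $O(L^9d_u\Gamma^3(\Gamma+\sigma^2H))$. A regular epoch $s$, complete or not, has regret $O(\mathcal B_s)$ w.h.p. If epoch 1 is regular, then $\mathcal B_1\lesssim L^6\beta$.*

**Lemma 4.** *Under $\mathcal E_{K,\delta}$, for every completed epoch $s$,*
$$\mathcal B_{s+1}\le\tfrac14(\mathcal B_s+\mathcal B_{s-1})+O\big(L^3\sigma d_u\sqrt{N_s\mu}+L^8\beta\big).$$

These are proved in Appendices E and F.

*Proof of Theorem 1.* There are $O(L)$ epochs. The completed ones have doubling lengths $N_s\le K$. Sum Lemma 4 over them and move the $\mathcal B$ terms to the left. This gives
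$$\sum_s\mathcal B_s\lesssim\mathcal B_1+L^3\sigma d_u\sqrt{K\mu}+L^9\beta.$$
Proposition 2, Lemma 3 and $\mu\lesssim\mu_*$ now give the high-probability bound.

Controls always have norm at most $L$, so states always have norm $O(\Gamma L)$. Hence $\mathrm{Reg}(K)\lesssim KH\Gamma^2L^2$ almost surely. For $\delta=1/(HK)$, the failure event adds only $O(\Gamma^2L^2)$ to the expectation. ∎

## 5 Conclusion

We determined the minimax regret of stable episodic LQR with low-rank transitions, up to logarithmic factors, jointly in the rank, the input dimension, the noise level, the horizon and the number of episodes. The optimal rate is reached without knowing the rank or estimating the subspace. We have not optimized the powers of the logarithm. The optimal additive term for open-loop unstable systems remains open.

## Appendix A. Preparation

**Lemma 5.** *There is $\rho\in[(1+r)/2,1)$, depending only on $C$ and $r$, such that*
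$$\|\Psi_h\|+\|\mathcal K_h\|\lesssim1,\qquad\|F_{j-1}\cdots F_h\|\lesssim\rho^{j-h}.$$
*Moreover, $\operatorname{Cov}(x_h^*\mid x_1^*)\preceq O(\sigma^2)I$ and $\mu\lesssim\mu_*\lesssim H$.*

*Proof.* Comparison with the policy $u=G_*x$ gives $\Psi_h\preceq O(1)I$, and hence $\|\mathcal K_h\|\lesssim1$. We have
$$F_h^\top\Psi_{h+1}F_h\preceq\Psi_h-Q_h\preceq(1-c)\Psi_h,\qquad\Psi_h\succeq C^{-1}I.$$
So the products decay geometrically, which also gives the covariance bound.

The formula for $\mathcal K_h$ shows that $F_h$ is a bounded matrix times $A_*$. Since $M_*z_h^*=F_hx_h^*$,
$$\mathbb E\|M_*z_h^*\|^2\lesssim\rho^{2h}\,\mathbb E\|A_*x_1^*\|^2+\sigma^2\|A_*\|_F^2.$$
Summing over $h$ gives $\mu\lesssim\mu_*$. Finally, $\sigma^2\|A_*\|_F^2\le C^2$ gives $\mu_*\lesssim H$. ∎

**A note on constants.** Put $\theta=\rho^{1/4}$ and $\nu=\theta^L$. No implicit constant depends on $c_1$. We take $c_1$ large enough that $\nu\le(2dHKL)^{-10}$, and that each of the finitely many expressions $O(L^{-a})$, $a>0$, below is as small as required. We often use $H\le2Lq$ and $\sigma^2d_u\le1$. Note also that $\ell<H$ implies $\ell=L$.

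**Concentration tools.** Each of (T1)–(T3) fails with probability at most $e^{-L}$ times a fixed polynomial in the matrix dimensions.

**(T1)** Matrix Chernoff (Tropp, 2012). If $X_j\succeq0$ are independent and $\|X_j\|\le b$, then $\|\sum X_j\|\lesssim\|\sum\mathbb EX_j\|+bL$.

**(T2)** Let $P$ be a fixed matrix, and let $\eta$ have $d_u$ rows of independent uniform $\pm\tau$ entries. Then
$$\|P\eta^\top\|^2\lesssim L\tau^2(\|P\|_F^2+d_u\|P\|^2),\qquad\|P\eta^\top\|_F^2\lesssim L\tau^2d_u\|P\|_F^2.$$
The first bound is the inequality for matrix Rademacher series (Tropp, 2012). The second is Hoeffding's inequality applied to each entry.

**(T3)** Matrix Freedman (Tropp, 2011). Let $X_j$ be martingale differences with $\|X_j\|\le b$, and fix $v$. On the event that $\sum\mathbb E_{j-1}X_jX_j^\top$ and $\sum\mathbb E_{j-1}X_j^\top X_j$ both have norm at most $v$, we have $\|\sum X_j\|\lesssim\sqrt{vL}+bL$.

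**(T4)** Hanson–Wright (Rudelson and Vershynin, 2013). For a Rademacher vector $\xi$ and a fixed matrix $P$, with probability at least $1-2e^{-y}$,
$$|\xi^\top P\xi-\operatorname{tr}P|\lesssim\|P\|_F\sqrt y+\|P\|y.$$

## Appendix B. Well-Definedness of the Algorithm

Assume the warm-up is accurate. Since $\Phi^{\rm ol}$ is exact for $M_*$ and $(\Phi_1^{\rm ol})^x=B_*$, the pair $(M_*,G_*)$ satisfies (5). Write $\Phi^\circ=\Phi[M_*,G_*]$, so that $\|\Phi_i^\circ\|\lesssim\rho^i$.

**Lemma 6.** *Let $M=[A\ B]\in\mathcal C$ have witness $G$, and let $\Delta=M-M_*$. For every $h$ the following hold.*

*(a) $\|A+BG\|\le\rho$. In particular, $\|Y_i\|\lesssim\rho^i$.*

*(b) $\|\Delta\mathbf z\|\lesssim L^{-2}\|\mathbf z\|$ for all $\mathbf z\in\mathcal S_h(M_*)$.*

*(c) There is a linear map $\mathcal R$ of norm $O(1)$ such that, for every trajectory $\mathbf z$ of $M_*$ on $[h,H]$, the sequence $\mathbf z+\mathcal R\Delta\mathbf z$ is a trajectory of $M$ with the same first block.*

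*(d) The orthogonal projections onto $\mathcal S_h(M)$ and $\mathcal S_h(M_*)$ differ by $O(L^{-2})$ in norm.*

*(e) The defects $\gamma_i=M_*Y_i-Y_{i+1}^x$ satisfy $\|\gamma_i\|\lesssim L^{-1}\theta^{2i}$. Some response $\bar Y$ that is exact for $M_*$ has $\|\bar Y-Y\|_1\lesssim1/L$.*

*Proof.* (a) The constraint with $i=0$ gives $\|B-\widetilde\Phi_1^x\|\le2C\epsilon$. So $\|A+BG\|\le r+C\epsilon+2C^2\epsilon\le\rho$.

(b) Both $M$ and $M_*$ satisfy (5). For $i\le\ell-2$ this gives $\|\Delta\widetilde\Phi_i\|\le4C\epsilon$, and hence $\|\Delta\Phi_i^{\rm ol}\|\le6C\epsilon$. By superposition,
$$\Phi_i^\circ=\sum_{j\le i}\Phi^{\rm ol}_{i-j}(\Phi_j^\circ)^u,$$
so $\|\Delta\Phi_i^\circ\|\lesssim\epsilon$ for these $i$. Indices $\ell-1\le i\le H-2$ exist only when $\ell=L$, and together they contribute $O(\nu)$. Therefore
$$\sum_{i\le H-2}\|\Delta\Phi_i^\circ\|\lesssim L\epsilon+\nu\lesssim L^{-2}.$$
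Every $\mathbf z\in\mathcal S_h(M_*)$ equals $T_{\Phi^\circ}v$ with $\|v\|\lesssim\|\mathbf z\|$. This proves (b).

(c) Set $\xi_h=0$ and $\xi_{j+1}=(A+BG)\xi_j+\Delta z_j$. Let $(\mathcal R\Delta\mathbf z)_j=I_G\xi_j$. Then $M(z_j+I_G\xi_j)=z_{j+1}^x+\xi_{j+1}$, as required. The norm bound follows from (a).

(d) By (b) and (c), each unit vector of $\mathcal S_h(M_*)$ is within $O(L^{-2})$ of $\mathcal S_h(M)$. For subspaces of equal dimension, the largest such distance equals the norm of the difference of the projections.

(e) For a unit vector $v$, the sequence $(Y_iv)_i$ lies in $\mathcal S_1(M_0)$ and has norm $O(1)$. By (d) it is within $O(L^{-2})$ of $\mathcal S_1(M_*)$. Hence
$$\|\gamma_i\|\lesssim\min\{L^{-2},\rho^i\}\le L^{-1}\theta^{2i}.$$
Take $\bar Y_i=Y_i+I_{G_*}\xi_i$, where $\xi_0=0$ and $\xi_{i+1}=(A_*+B_*G_*)\xi_i+\gamma_i$. This response is exact for $M_*$, and $\|\bar Y-Y\|_1\lesssim\sum_i\|\gamma_i\|$. ∎

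*Proof of Proposition 1.*

**Step 1: the system (7) is well conditioned.** Let $\mathbf s\in\mathcal S_h(M)$. Its projection onto $\mathcal S_h(M_0)$ equals $T_Yv$ for some $v$ with $\|v\|\lesssim\|\mathbf s\|$. Lemma 6(d), applied to $M$ and to $M_0$, and admissibility give $\|T_\Phi v-\mathbf s\|\lesssim L^{-1/2}\|\mathbf s\|$. Thus
$$v^\top T_\Phi^\top D\mathbf s\ge\big(C^{-1}-O(L^{-1/2})\big)\|\mathbf s\|^2.$$
It follows that $\|\mathbf s\|\lesssim\|T_\Phi^\top D\mathbf s\|$. By counting dimensions, $T_\Phi^\top D$ is a bijection from $\mathcal S_h(M)$ to $\mathbb R^{(H-h+1)d_u}$, and its inverse has norm $O(1)$. The trajectories of $M$ from $x$ form a translate of $\mathcal S_h(M)$, so (7) has a unique solution.

**Step 2: the error formula.** Write $\mathbf o=\mathbf o^h(x)$ and $\mathbf s=\hat{\mathbf z}-\mathbf o-\mathcal R\Delta\mathbf o$. By Lemma 6(c), $\mathbf s\in\mathcal S_h(M)$ and $s_h^u=e_hx$. By (7),
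$$T_\Phi^\top D\mathbf s=-T_\Phi^\top D\mathbf o-T_\Phi^\top D\mathcal R\Delta\mathbf o.$$
Applying the inverse from Step 1 and extracting $s_h^u$ gives (9). In particular, $\|e_h\|\lesssim1$.

**Step 3: the gain error is small on reachable states.** For $j<h$, let $B_{h,j}=F_{h-1}\cdots F_{j+1}B_*$. Take a unit vector $v$ and put $\mathbf o=\mathbf o^h(B_{h,j}v)$. This is the tail of the element of $\mathcal S_j(M_*)$ that applies $v$ at time $j$ and acts optimally afterwards. That element has norm $O(1)$, so Lemma 6(b) gives $\|\Delta\mathbf o\|\lesssim L^{-2}$.

By (1) and Lemma 6(e), $\|T_\Phi^\top D\mathbf o\|=\|T_{\Phi-\bar Y}^\top D\mathbf o\|\lesssim L^{-1/2}$. So (9) and Lemma 5 give
$$\|e_hB_{h,j}\|\lesssim\min\{L^{-1/2},\rho^{h-j}\}\le L^{-1/4}\theta^{2(h-j)}.$$
Hence $\|e_hB_{h,j}\|\le\chi_{h-j}$ for numbers $\chi_i$ with $\sum_{i\ge1}\chi_i\theta^{-i}\le1/2$.

**Step 4: small gain.** Run the two policies of (iii) from the same state at some time $t$, with the same noises. With $a_h=u_h-\mathcal K_hx_h$,
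$$x_h=x_h^*+\sum_{t\le j<h}B_{h,j}a_j,\qquad a_h=e_hx_h^*+f_h+\sum_{t\le j<h}e_hB_{h,j}a_j.$$
Young's inequality gives $\|a\|\le2\|(e_hx_h^*+f_h)_h\|$ and $\|\mathbf z-\mathbf z^*\|\lesssim\|a\|$. This proves (iii).

Without noises and offsets, $\|e_hx_h^*\|\le c\theta^{h-t}\|x_t\|$. Induction on $h$ gives $\|a_h\|\le2c\theta^{h-t}\|x_t\|$. Since $\rho<\theta$, it follows that $\|x_h\|\lesssim\theta^{h-t}\|x_t\|$. This proves (ii). ∎

## Appendix C. Response Error Analysis (Lemma 1)

Fix the warm-up or a regular epoch, and condition on its initial states, which determine $S$. Put $\kappa=\Gamma$ in the warm-up and $\kappa=1$ otherwise. In both cases $Nq\ge L^5d_u$.

**Step 1: correlations between probes.** For $j\ge0$, let $U_j=\sum_t\eta_{t-j\ell}S\eta_t^\top$, summing over $t$ with $t,t-j\ell\in\mathcal T$. Thus $U_0=U$.

For unit vectors $a,b$, the number $a^\top U_jb$ is a quadratic form in the probe signs. Its matrix is $\tau^2$ times the Kronecker product of a $q\times q$ shift, $S$ and $ab^\top$. This matrix has norm at most $\tau^2$ and Frobenius norm at most $\tau^2\sqrt{Nq}$. Apply (T4) with $y=L+2d_u\log9$ to all $a,b$ in a $1/4$-net of the sphere. W.h.p.,
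$$\|U_j-\mathbb EU_j\|\lesssim n\sqrt{(d_u+L)/(Nq)}.\tag{11}$$
We have $\mathbb EU_j=0$ for $j\ge1$, and $\mathbb EU\succeq(n/2)I$ by (3). In particular, $U\succeq(n/4)I$.

**Step 2: decomposition.** By linearity,
$$Z_h=Z_h^0+\sum_{t\in\mathcal T,\,t\le h}\Phi^{(t)}_{h-t}\eta_t.$$
Here $Z_h^0$ is what would have been observed without probes, so it is independent of the probes. The matrices $\Phi_i^{(t)}$, for $0\le i\le H-t$, are deterministic. They satisfy $\Phi_0^{(t)}=E$ and $(\Phi^{(t)}_{i+1})^x=M_*\Phi_i^{(t)}$.

For $1\le i<\ell$ we get $\widehat\Phi_i=\bar\Phi_i+\Xi_i'+\Xi_i''$, where
$$\bar\Phi_i=\sum_t\Phi_i^{(t)}\eta_tS\eta_t^\top U^{-1},\qquad\Xi_i'=\sum_tZ^0_{t+i}S\eta_t^\top U^{-1},$$
$$\Xi_i''=\sum_{t'<t}\Phi^{(t')}_{t+i-t'}\eta_{t'}S\eta_t^\top U^{-1}.$$

**Step 3: the term $\Xi'$.** Write $\Xi_i'=P_i\eta^\top U^{-1}$, where $P_i=[Z^0_{t+i}S]_{t\in\mathcal T}$ and $\eta=[\eta_t]_{t\in\mathcal T}$. With $w_{k,0}:=x_{k,1}$,
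$$z^0_{k,h}=\sum_{a=0}^{h-1}\mathsf T_{h,a}w_{k,h-1-a},\qquad\|\mathsf T_{h,a}\|\le\kappa_a,\qquad\sum_a\kappa_a\lesssim\kappa,\tag{12}$$
for deterministic matrices $\mathsf T_{h,a}$. This follows from Assumption 1(3) in the warm-up and from Proposition 1(ii) otherwise. Hence $\|P_i\|_F^2\lesssim\kappa^2Nq$.

By (3), the initial states contribute $O(\kappa)$ to $\|P_i\|$. For a fixed lag $a$, the noise terms form at most $Nq$ independent columns, indexed by $(k,t)$. By (T1) their matrix has norm $O(\kappa_a\sqrt{L+\sigma^2Nq})$. Multiplying each block by $S$ does not increase this norm. Summing over lags gives, w.h.p.,
$$\|P_i\|^2\lesssim\kappa^2(L+\sigma^2Nq).\tag{13}$$
Now (T2) gives $\|P_i\eta^\top\|^2\lesssim L\kappa^2n$. Therefore
$$\|\Xi_i'\|\lesssim\kappa\sqrt{L/n}.\tag{14}$$

**Step 4: the warm-up.** Here $\Phi^{(t)}=\Phi^{\rm ol}$ for all $t$. So $\bar\Phi_i=\Phi_i^{\rm ol}$ and $\Xi_i''=\sum_{j\ge1}\Phi^{\rm ol}_{i+j\ell}U_jU^{-1}$. We have $\|\Phi^{\rm ol}\|_1\lesssim\Gamma$, $n\ge\Gamma^2L^8$ and $Nq\ge\Gamma^2L^8d_u$. By (11) and (14), both error terms are $O(L^{-7/2})$. Their sum is therefore at most $\epsilon$.

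**Step 5: a regular epoch stays close to $Y$.** By the form of (8), $\Phi_i^{(t)}-Y_i=I_{\widehat{\mathcal K}_{t+i}}\xi_i$, where
$$\xi_0=0,\qquad\xi_{i+1}=(A_*+B_*\widehat{\mathcal K}_{t+i})\xi_i+\gamma_i.$$
Proposition 1(ii) and Lemma 6(e) give
$$\|\Phi_i^{(t)}-Y_i\|\lesssim L^{-1}\theta^i,\qquad\|\Phi_i^{(t)}\|\lesssim\theta^i.\tag{15}$$

The difference $\bar\Phi_i-Y_i$ is the product of $[(\Phi_i^{(t)}-Y_i)\eta_t]_t$ and $([\eta_tS]_t)^\top U^{-1}$. The first factor has independent columns. By (T1), its norm is
$$O\big(L^{-1}\theta^i\sqrt{n+Ld_u\tau^2}\big)=O(L^{-1}\theta^i\sqrt n).$$
The second factor has norm $\|U^{-1}\|^{1/2}\le2/\sqrt n$. Thus $\|\bar\Phi_i-Y_i\|\lesssim L^{-1}\theta^i$.

Set $\bar\Phi_0=E$. Then $\bar\Phi_{i+1}^x=M_*\bar\Phi_i$ for $i\le\ell-2$. For $i\ge\ell$ set $\bar\Phi_i=I_{G_*}M_*\bar\Phi_{i-1}$. This makes $\bar\Phi$ exact for $M_*$, with $\sum_{i\ge\ell}\|\bar\Phi_i\|\lesssim\nu$.

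The lags in $\Xi_i''$ are at least $\ell$, and this term vanishes if $\ell=H$. Since $\|\eta_{t'}S\eta_t^\top\|\le Nd_u\tau^2$, the bound (15) gives $\|\Xi_i''\|\lesssim d_u\nu$.

Put $\Xi=\widehat\Phi-\bar\Phi$. By (14) and $n\ge L^5$, we have $\|\Xi\|_1\lesssim1/L$. Since also $\sum_{i\ge\ell}\|Y_i\|\lesssim\nu$, we conclude that $\|\widehat\Phi-Y\|_1\lesssim1/L$.

**Step 6: the error along optimal trajectories.** Define the deterministic matrix
$$\Sigma_*=\sum_h\sum_{j>h}\mathbb E\big[D_j\,o_j^h(x_h^*)\,o_j^h(x_h^*)^\top D_j\big].$$
The trajectory $\mathbf o^h(x_h^*)$ is in state $M_*z_h^*$ at time $h+1$ and decays geometrically afterwards. So $\operatorname{tr}\Sigma_*\lesssim\mu$.

By (1) we may replace $\widehat\Phi$ by $\Xi$. Since $\Xi_0=0$, only the blocks with $j>h$ appear. Minkowski's inequality over the lags gives
$$\Big(\sum_h\mathbb E\|T_{\widehat\Phi}^\top D\,\mathbf o^h(x_h^*)\|^2\Big)^{1/2}\le\sum_{i\ge1}\|\Sigma_*^{1/2}\Xi_i\|_F.$$
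Apply the second part of (T2) to $\Sigma_*^{1/2}P_i$ and use (13). W.h.p.,
$$\|\Sigma_*^{1/2}\Xi_i'\|_F^2\lesssim\frac{Ld_u\mu}n\Big(\sigma^2+\frac L{Nq}\Big)\lesssim\frac{Ld_u\sigma^2\mu}n+\frac{d_u}{L^2N}.$$
The last step uses $\mu\lesssim Lq$ and $n\ge L^5$. There are fewer than $L$ such terms. The remaining parts of $\Xi$ contribute $O(\sqrt\mu\,Ld_u\nu)=O(N^{-1/2})$ in total. Summing and squaring proves the lemma. ∎

## Appendix D. Proof of Lemma 2

**Step 1: the Gram matrix.** The matrices $\mathsf G_k=\sum_{h<H}z_{k,h}z_{k,h}^\top$ are independent and have mean $\Sigma$. By (10), their norm is $O(H)$ almost surely.

Split $[z_{k,1}\cdots z_{k,H-1}]$ using (12) and (15). The initial state contributes norm $O(1)$. At each fixed lag, the noise terms form independent columns, and so do the probe terms. Apply (T1) at each lag and sum the resulting geometric series. W.h.p.,
$$\|\mathsf G_k\|\lesssim L+\sigma^2H+q\tau^2+Ld_u\tau^2\lesssim L+\sigma^2H.$$

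Let $\mathsf G_k'$ equal $\mathsf G_k$ when this bound holds, and zero otherwise. W.h.p. $\mathsf G_k'=\mathsf G_k$ for all $k$. Moreover,
$$\Big\|\sum_k\mathbb E(\mathsf G_k-\mathsf G_k')\Big\|\lesssim NH(2dHK)^ce^{-L}\le1.$$
The matrices $X_k'=\bar V^{-1/2}\mathsf G_k'\bar V^{-1/2}$ satisfy $0\preceq X_k'\preceq bI$ with $b\lesssim L^{-2}$, and $\sum_k\mathbb E(X_k')^2\preceq bI$. Applying (T3) to $X_k'-\mathbb EX_k'$ gives
$$\|\bar V^{-1/2}(V-\bar V)\bar V^{-1/2}\|\lesssim L^{-1/2}+\lambda^{-1}.$$
The left side is therefore at most $1/2$.

**Step 2: the noise term.** The matrix $WZ^\top\bar V^{-1/2}$ is a sum of martingale differences $w_{k,h}z_{k,h}^\top\bar V^{-1/2}$ of norm $O(1)$. On the event of Step 1, its two predictable variations have norms at most
$$\sigma^2\operatorname{tr}(\bar V^{-1}ZZ^\top)\le\tfrac32\sigma^2(d+d_u)\le3\qquad\text{and}\qquad\|\bar V^{-1/2}ZZ^\top\bar V^{-1/2}\|\le\tfrac32.$$
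By (T3) and Step 1, $\|WZ^\top V^{-1/2}\|\lesssim L$ w.h.p.

Let $\Delta=\widehat M-M_*$. Since $M_*$ is feasible in (6), $\|\Delta ZZ^\top V^{-1/2}\|\le2\|WZ^\top V^{-1/2}\|$. Hence
$$\|\Delta V^{1/2}\|\le\|\Delta ZZ^\top V^{-1/2}\|+\lambda\|\Delta V^{-1/2}\|\lesssim L+\sqrt\lambda\lesssim\sqrt\lambda.\qquad∎$$

## Appendix E. Proof of Proposition 2

**Warm-up.** Fix the initial state and the probes of an episode. By Young's inequality, the mean trajectory has squared norm $O(\Gamma^2(1+qd_u\tau^2))$. Each state has covariance at most $\Gamma\sigma^2I$, and $\|\mathcal K_h\|_F^2\lesssim d_u$. By (2), the episode has regret
$$O\Big(\Gamma^2\Big(1+\frac{qd_u}{q+d_u}\Big)+\Gamma\sigma^2d_uH\Big).$$
Multiply by $N_0\lesssim\Gamma^2L^8(1+d_u/q)$ and use $\sigma^2d_u^2H/q\le2Ld_u$. This gives the first claim.

**Regular epochs.** By (2), Proposition 1(iii) and (10), episode $k$ has regret at most a constant times
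$$\mathbb E\Big[\sum_h\|e_hx_h^*\|^2\ \Big|\ x_1^*=x_{k,1}\Big]+\frac{d_un_s}{N_s}.$$
The conditional expectation has mean $\mathrm{Err}_s$. By Lemma 5 it is a nonnegative constant plus a nonnegative $O(1)$ function of $x_{k,1}$. The scalar case of (T1) then bounds the regret of the epoch by $O(\mathcal B_s+L)=O(\mathcal B_s)$.

**First epoch.** Each $e_h$ has $d_u$ rows and norm $O(1)$. Lemma 5 therefore gives $\mathrm{Err}_1\lesssim1+\sigma^2d_uH$. Hence
$$\mathcal B_1\lesssim L^5(1+d_u/q)(1+\sigma^2d_uH)+L^5d_u\lesssim L^6\beta.\qquad∎$$

## Appendix F. Proof of Lemma 4

Fix a completed epoch $s$, with $N=N_s$ and $\Delta=\widehat M-M_*$. Let $\mathbf z$ be a fresh episode under its policy, with the same initial state and noises as $\mathbf z^*$. Proposition 1(iii), (10) and Lemma 2 give
$$\mathbb E\|\mathbf z-\mathbf z^*\|^2\lesssim\mathcal B_s/N,\qquad\|\Delta\Sigma\Delta^\top\|\lesssim\lambda/N.\tag{16}$$

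The next lemma shows that predicting $d_u$ functionals per step costs a factor of about $d_u$, even when the functionals change with time.

**Lemma 7.** *If the nonrandom matrices $\Lambda_j'$ have $d_u$ rows and norm $O(1)$, then*
$$\sum_{j<H}\mathbb E\|\Lambda_j'\Delta z_j\|^2\lesssim Ld_u\lambda/N.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the columns of $\Delta\Phi_i^\circ$, $i<\ell$. Its rank is at most $Ld_u$. By (16), $\sum_j\mathbb E\|\Pi\Delta z_j\|^2\lesssim Ld_u\lambda/N$.

Let $\Omega_j$ be the second-moment matrix of $(I-\Pi)\Delta z_j$. The remaining contribution is $O(d_u\sum_j\|\Omega_j\|)$, and (16) gives $\|\sum_j\Omega_j\|\lesssim\lambda/N$. The indices $j\le\ell$ therefore add $O(L\lambda/N)$ to $\sum_j\|\Omega_j\|$.

Now let $j>\ell$. Put $F_\circ=A_*+B_*G_*$ and $v_h=u_h-G_*x_h$. Unrolling $\ell$ steps gives
$$z_j=I_{G_*}F_\circ^\ell x_{j-\ell}+\sum_{i=0}^{\ell}\Phi_i^\circ v_{j-i}+I_{G_*}\sum_{i=1}^\ell F_\circ^{i-1}w_{j-i}.$$
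The first term and the term $\Phi^\circ_\ell v_{j-\ell}$ are $O(\nu)$ by (10). The matrix $(I-\Pi)\Delta$ annihilates the other terms that contain $v$. The second moment of the noise sum does not depend on $j$. So every $\Omega_j$ with $j>\ell$ is within $O(\nu)$ of one fixed matrix. It follows that
$$\sum_{j>\ell}\|\Omega_j\|\le\Big\|\sum_{j>\ell}\Omega_j\Big\|+O(H\nu)\lesssim\lambda/N.\qquad∎$$

We now prove Lemma 4. Put
$$g_s=\sigma\sqrt{N_s\mu},\qquad\hat g_s=\sigma\|\widehat MZ\|_F,\qquad\zeta_s=\sqrt\lambda+\sigma\sqrt{\mathcal B_s}.$$

**Step 1: the new gain error.** Apply (9) to the pair $(\widehat M,\widehat\Phi)$ at $x=x_h^*$. Lemma 1 bounds its first term.

For the second term, fix a lag $i=j-h$ and note that $o^h_{h+i}(x_h^*)=\mathbb E[z^*_{h+i}\mid x_h^*]$. Apply Jensen's inequality and write $\mathbf z^*=\mathbf z-(\mathbf z-\mathbf z^*)$. Lemma 7, Lemma 6(b) and (16) give
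$$\sum_h\mathbb E\|\Lambda_{h,h+i}\Delta\,o^h_{h+i}(x_h^*)\|^2\le\sum_h\mathbb E\|\Lambda_{h,h+i}\Delta z^*_{h+i}\|^2\lesssim\frac{Ld_u\lambda+L^{-4}\mathcal B_s}N.$$
The left side is also $O(H\rho^{2i})$. Use the first bound for $i<L$ and the second for $i\ge L$, and add the lags by Minkowski's inequality. Since $d_u\lambda=L^3\beta$ and $N_{s+1}=2N$,
$$N_{s+1}\mathrm{Err}_{s+1}\lesssim L^3d_u\,g_s^2/n_s+L^6\beta+L^{-2}\mathcal B_s.\tag{17}$$

**Step 2: the probing energy tracks $g_s$.** We combine three facts.

- Lemma 2 gives $\sigma\|\Delta Z\|_F\le\sigma\sqrt d\,\|\Delta V^{1/2}\|\lesssim\sqrt\lambda$.
- Lemma 2 also shows that $\|M_*Z\|_F^2+\lambda\|M_*\|_F^2$ is within a factor $2$ of $N\,\mathbb E\|M_*\mathbf z\|^2+\lambda\|M_*\|_F^2$. Here $\sigma^2\|M_*\|_F^2\le C^2$.
- By (16), $(N\,\mathbb E\|M_*\mathbf z\|^2)^{1/2}$ differs from $\sqrt{N\mu}$ by $O(\sqrt{\mathcal B_s})$.

Together they give
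$$\hat g_s\lesssim g_s+\zeta_s,\qquad g_s\lesssim\hat g_s+\zeta_s.\tag{18}$$

**Step 3: the recursion.** We have $\zeta_s\le L^5+L^{-5}\zeta_s^2$ and $d_u\zeta_s^2\lesssim L^3\beta+\mathcal B_s$. Since $n_{s+1}=L^5+\hat g_s$, the first part of (18) gives
$$d_un_{s+1}\lesssim d_ug_s+L^5\beta+L^{-5}\mathcal B_s.\tag{19}$$
For $s\ge2$, the second part of (18) for epoch $s-1$ gives
$$g_s^2/n_s=2g_{s-1}^2/n_s\lesssim n_s+L^{-5}\zeta_{s-1}^2.$$
Using (19) for epoch $s-1$, we obtain
$$d_ug_s^2/n_s\lesssim d_ug_s+L^5\beta+L^{-5}\mathcal B_{s-1}.\tag{20}$$
This also holds for $s=1$, because $g_1^2\lesssim\sigma^2N_1H\lesssim L^6(1+\sigma^2H)$.

Substitute (20) into (17) and add (19). The result is
$$\mathcal B_{s+1}\lesssim L^3d_ug_s+L^8\beta+L^{-2}(\mathcal B_s+\mathcal B_{s-1}).$$
For large $c_1$, the coefficient of $\mathcal B_s+\mathcal B_{s-1}$ is at most $1/4$. ∎

## Appendix G. Proof of Theorem 2

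We give three priors on instances, one for each of the terms $\sigma d_u\sqrt{K(1+\sigma^2mH)}$, $d_u$ and $\sigma^2d_uH$. By conditioning on its private randomness, we may assume the agent is deterministic. We may also assume that its expected cost under each prior is finite. All constants in this appendix are absolute.

### G.1 The square-root term

Let $\omega=K(1+\sigma^2mH)/m$. The target is $\sigma d_u\sqrt{m\omega}$. If $\omega<1$, this is at most $d_u$ and is covered by G.2. So assume $\omega\ge1$.

**The instances.** Let $A$ be diagonal, with $m$ distinct entries in $[1/4,1/3]$ followed by zeros. Let $Q_H=I$, and let $Q_h=I-A^2$ and $R_h=I$ for $h<H$. The first $m$ coordinates of the initial state are independent uniform $\pm m^{-1/2}$, and the others are zero.

The noise coordinates are independent, with density $\alpha^{-1}\cos^2(\pi t/2\alpha)$ on $[-\alpha,\alpha]$, where $\alpha=\sigma/4$. This density is continuously differentiable on $\mathbb R$. Its variance is $\Theta(\sigma^2)$ and its Fisher information is $\pi^2/\alpha^2$.

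Only $B$ is unknown. Its top $m\times d_u$ block is $b$ times the first $d_u$ columns of a Haar-distributed element of $SO(m)$, and its other rows are zero. The number $b\le1/4$ is chosen below. Thus $B^\top B=b^2I$.

Assumptions 1 and 2 hold with $G_*=0$. Almost surely the first $m$ rows of $B$ are nonzero, so the system is controllable on the first $m$ coordinates. The optimal closed loops have norm at most $1/2$, and $\|w\|\le1/4$.

**Step 1: comparison with the zero policy.** The zero policy has cost-to-go $\|x\|^2$ plus a constant. So the expected cost of any policy, minus that of the zero policy, is
$$\mathbb E\sum_{h<H}\big[(1+b^2)\|u_h\|^2+2u_h^\top B^\top Ax_h\big].\tag{21}$$
The policy $u=-B^\top Ax/(1+b^2)$ makes each term equal to $-\|B^\top Ax_h\|^2/(1+b^2)$. We have $\|B^\top A\|_F^2\ge b^2d_u/16$. On the first $m$ coordinates, $x_1$ has second moment $I/m$, and each later state has second moment at least $c\sigma^2I$. Since $H\ge3$, the optimal policy beats the zero policy by at least $cb^2d_u\omega$ over $K$ episodes.

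Let $\mathcal D$ be all the data, and put
$$\bar B=\mathbb E[B\mid\mathcal D],\qquad\mathcal U=\mathbb E\sum_{k}\sum_{h<H}\|u_{k,h}\|^2.$$
Let $X$ be the matrix of all states with $h<H$. States and controls are functions of $\mathcal D$, so we may replace $B$ by $\bar B$ in the cross term of (21). This yields
$$\mathbb E\,\mathrm{Reg}(K)\ge cb^2d_u\omega+\tfrac12\mathcal U-2\,\mathbb E\|\bar B^\top AX\|_F^2.$$

Let $X^0$ be the states produced by the same initial states and noises with zero control. Then $\mathbb E\|X-X^0\|_F^2\le(3b/2)^2\mathcal U$. Since $\|\bar B^\top A\|\le b/3$,
$$\mathbb E\,\mathrm{Reg}(K)\ge cb^2d_u\omega+\tfrac14\mathcal U-4\,\mathbb E\|\bar B^\top AX^0\|_F^2.\tag{22}$$

**Step 2: the posterior mean is small.** For $i<j\le m$, let $\Theta_{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Then $\sum_{i<j}\Theta_{ij}^2B=-(m-1)B$.

Let $p(\mathcal D\mid B)$ be the likelihood. It is nonnegative and continuously differentiable in $B$, so its derivative vanishes wherever it does. Define the score
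$$\psi_{ij}=\frac{d}{dt}\log p(\mathcal D\mid e^{t\Theta_{ij}}B)\Big|_{t=0}.$$
By Haar invariance, the prior integral of $\Theta_{ij}e^{t\Theta_{ij}}B\;p(\mathcal D\mid e^{t\Theta_{ij}}B)$ does not depend on $t$. Differentiate at $t=0$ and sum over $i<j$. This gives
$$(m-1)\bar B=\mathbb E\Big[\sum_{i<j}\psi_{ij}\Theta_{ij}B\ \Big|\ \mathcal D\Big].$$

Let $\varphi$ be the noise density. Given $B$, the score is the martingale sum
$$\psi_{ij}=-\sum_{k,h}\langle\nabla\log\varphi(w_{k,h}),\Theta_{ij}Bu_{k,h}\rangle.$$
Since $\sum_{i<j}\|\Theta_{ij}Bu\|^2=(m-1)b^2\|u\|^2$, we get
$$\sum_{i<j}\mathbb E\psi_{ij}^2=(\pi^2/\alpha^2)(m-1)b^2\,\mathcal U.$$
Also $\|\sum_{i<j}\psi_{ij}\Theta_{ij}B\|_F^2\le2b^2\sum_{i<j}\psi_{ij}^2$. Jensen's inequality now gives
$$\mathbb E\|\bar B\|_F^2\lesssim\frac{b^4\,\mathcal U}{\sigma^2m}.\tag{23}$$

**Step 3: conclusion.** An $m\times N$ matrix with independent centered entries bounded by $1$ satisfies $(\mathbb E\|\cdot\|^4)^{1/2}\lesssim m+N$ (Vershynin, 2018, Theorem 4.4.5). Split $AX^0$ by lags, use $\|A^i\|\le3^{-i}$, and apply this bound to the first $m$ coordinates of the initial states and noises. We obtain
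$$(\mathbb E\|AX^0\|^4)^{1/2}\lesssim\frac{m+K}m+\sigma^2(m+HK)\lesssim\omega.$$
By Cauchy–Schwarz, $\|\bar B\|_F^2\le b^2d_u$ and (23),
$$\mathbb E\|\bar B^\top AX^0\|_F^2\le\big(\mathbb E\|\bar B\|_F^4\big)^{1/2}\big(\mathbb E\|AX^0\|^4\big)^{1/2}\lesssim b^3\omega\sqrt{\frac{d_u\,\mathcal U}{\sigma^2m}}.$$
Insert this into (22) and minimize over $\mathcal U\ge0$. This gives
$$\mathbb E\,\mathrm{Reg}(K)\ge b^2d_u\omega\Big(c-c'\frac{b^4\omega}{\sigma^2m}\Big).$$
Take $b^2=c''\sigma\sqrt{m/\omega}$ with $c''$ small. Then $b\le1/4$, because $\sigma^2m\le1\le\omega$. The regret is $\Omega(\sigma d_u\sqrt{m\omega})$, as required.

### G.2 The additive terms

Let $p=\max\{1,\lfloor d_u/2\rfloor\}$, so that $2p\le d$ and $p\ge d_u/3$. Let $x'$ and $x''$ be the first two blocks of $p$ state coordinates, and let $u'$ be the first $p$ controls. Draw $\xi$ uniformly from $[-1,1]^p$. Take identity costs and
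$$x'_{h+1}=\tfrac12\operatorname{diag}(\xi)x_h''+\tfrac12u_h'+w_h',\qquad x''_{h+1}=w_h''.$$
All other state coordinates stay zero. The system has rank $p\le m$, and $\|A\|\le1/2$.

The optimal control is $u'=-\frac15\operatorname{diag}(\xi)x''$. By (2), an episode has regret at least $\sum_{h<H}\mathbb E\|a_h\|^2$, where
$$a_h=u_h'+\tfrac15\operatorname{diag}(\xi)x_h''.$$

**The term $d_u$.** Let the noise be zero. Let $x_1'=0$, and let $x_1''$ be a uniformly random coordinate vector. An episode reveals only the entry of $\xi$ that its initial state selects. In each of the first $\lceil p/2\rceil\le K$ episodes, this entry is new with probability at least $1/2$. In that case the conditional mean of $\|a_1\|^2$ is at least $1/75$. So the regret is at least $p/300$.

**The term $\sigma^2d_uH$.** Let $x_1=0$. Let $w'$ be uniform on $[-\sigma,\sigma]^p$, and let $w''$ be independent and uniform on $\{\pm\sigma\}^p$. Consider the first episode, whose policy does not depend on $\xi$, and put $\alpha_h=\mathbb E\|a_h\|^2$. For $2\le h<H$,
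$$x_h'=\tfrac25\operatorname{diag}(\xi)x''_{h-1}+\tfrac12a_{h-1}+w'_{h-1},\qquad\text{so}\qquad\mathbb E\|x_h'\|^2\le p\sigma^2+\alpha_{h-1}.$$

The block $x_h''$ is independent of $(\xi,x_h')$. Given $\xi$, the differential entropy of $x_h'$ is at least that of $w'$. The Gaussian maximum-entropy bound therefore limits the mutual information to
$$I(\xi;x_h)=I(\xi;x_h')\le\frac p2\log\frac{2\pi e\,(p\sigma^2+\alpha_{h-1})}{4p\sigma^2}.$$

Define $\hat\xi=-5u_h'/x_h''$, dividing coordinatewise. This is a function of $x_h$, and $\alpha_h=\frac{\sigma^2}{25}\mathbb E\|\hat\xi-\xi\|^2$. The entropy of $\hat\xi-\xi$ is at least $p\log2-I(\xi;x_h)$. Applying the maximum-entropy bound again gives
$$\mathbb E\|\hat\xi-\xi\|^2\ge\frac{4p}{2\pi e}\,e^{-2I(\xi;x_h)/p},\qquad\text{so}\qquad\alpha_h\ge\frac{c\,(p\sigma^2)^2}{p\sigma^2+\alpha_{h-1}}.$$
Thus $\alpha_{h-1}+\alpha_h\ge c'p\sigma^2$ for $2\le h<H$. Summing over $h$ shows that the first episode has regret $\Omega(\sigma^2d_uH)$.

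The largest of the three lower bounds is at least one third of their sum. This proves Theorem 2. ∎
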